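# Bayesian Optimization with Changing Objectives: A Spectral Threshold for Structured Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When a query to a black-box system returns a whole trajectory or field, one data set can serve every objective that is linear in that output. However, existing theory does not say how much harder it is to serve all these objectives than to serve one. In this work, we determine this cost under a separable Gaussian prior with a Matérn-$\nu$ kernel on $[0,1]^d$ and a trace-class output covariance. For infinite-dimensional measurements, the optimal regret under time-varying objectives is $T^{(\nu+D)/(2\nu+D)+o(1)}$. Here $D=d\min\{1,(\nu-1)_+\}$ if the output eigenvalues decay faster than exponentially, and $D=d$ if they decay more slowly than exponentially. For $\nu<2$, superexponential decay is also necessary for the smaller exponent. In particular, for $\nu\le1$ and any input dimension, regret $T^{1/2+o(1)}$ is attainable if and only if the decay is superexponential. We obtain the corresponding optimal rates for transfer to an unseen objective, including for every finite rank. A UCB algorithm attains the upper bounds. The proofs rest on two-sided estimates for the set of inputs that are nearly optimal for some objective.

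## 1 Introduction

Bayesian optimization (BO) usually learns from one number per query. Wang and Jones [1] point out that a query often returns much more, such as the heating trajectory of a building, and they model this output with an operator-valued kernel. The attraction is reuse: the same measurements can serve a price signal that changes daily, or an objective never seen during training. Their experiments test these two uses. Their regret rates, however, concern a fixed objective and an output covariance of finite rank.

This leaves a basic question open. For one objective, the learner needs an accurate model only near a maximizer, and under a Gaussian prior the regret can be close to $\sqrt T$ in any dimension [10, 11]. For all objectives, it needs an accurate model near every input that is optimal for one of them. With infinite-dimensional outputs, one might expect these inputs to fill the domain.

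In this work, we show that they can form a much thinner set, and that the output spectrum decides whether they do.

**Contributions.**

1. **Geometry of near-optimal inputs.** We bound the number of inputs that are nearly optimal for some objective, and the overlap between the near-optimal sets of two objectives. The output dimension may grow with the resolution.
2. **Optimal rates.** We prove matching upper and lower bounds for time-varying objectives and for transfer. The input dimension $d$ is replaced by an explicit, possibly fractional, dimension $D$.
3. **A spectral threshold.** For $\nu<2$, infinite-dimensional outputs have the same exponent as $d+1$ outputs exactly when their eigenvalues decay superexponentially. Subexponential decay restores the full dependence on $d$.

### 1.1 Related work

**BO with several objectives.** Contextual BO [3], random scalarization [4], multi-task BO [5] and the framework of [1] extend the information-gain analysis of [2]. For finitely many Matérn outputs, this approach gives at best $\tilde O(T^{(\nu+d)/(2\nu+d)})$ [6]. **Bayesian rates for one objective.** Regret of order $\sqrt T$, up to logarithms, is known for smooth processes on an interval [8], for Brownian motion [9], for Matérn priors with $2\nu+d\le\nu^2$ [10], and more recently for $\nu>2$ [11]. Our upper bound borrows the counting of near-optimal cells from zooming analyses [12] and local information gain from [10, 13]. **Convex hulls of random paths.** The hull of a random walk in fixed dimension has polylogarithmically many faces on average [14], and its behavior changes when the dimension is logarithmic in the length [15, 16]. The exponent $\nu-1$ appears for the concave majorant of integrated fractional Brownian motion [17, 18]. These are one-parameter precedents for Theorem 1. We also borrow Cameron–Martin shifts from persistence theory [19], the use of hypercontractivity to decorrelate maximizers [20], and the link between small balls and entropy [21].

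## 2 Problem formulation

**Problem formulation.** Following [1], an unknown operator $f$ on $\mathcal X=[0,1]^d$ is measured through a known bounded linear map $M$ into a Hilbert space $\mathcal M$. Each $m\in\mathcal M$ with $\|m\|\le1$ defines an objective and a gap,
$$F_m(x)=\langle m,Mf(x)\rangle,\qquad \Delta_m(x)=\max_{\mathcal X}F_m-F_m(x).$$
We use the separable kernel $G\otimes B$, where $G$ is the Matérn kernel with smoothness $\nu>0$ and length scale $\ell$:
$$G(z)=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e^{-s}\exp\Big(-\frac{\nu|z|^2}{2\ell^2s}\Big)\,ds. \tag{1}$$
The operator $B_M=MBM^*=\sum_i\lambda_i\phi_i\phi_i^*$ is trace class and has rank $n\le\infty$. We normalize $1=\lambda_1\ge\lambda_2\ge\dots\ge0$.

**Assumption 1 (Prior).** $Mf=\sum_i\sqrt{\lambda_i}\,g_i\phi_i$, where the $g_i$ are independent centered Gaussian fields with covariance $G$.

**Assumption 2 (Observation model).** A query at $x_t$ returns $y_{t,i}=\sqrt{\lambda_i}\,g_i(x_t)+\sigma\xi_{t,i}$ for every $i$. The $\xi_{t,i}$ are independent standard Gaussians, and $\sigma>0$ is fixed.

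**Remark 1.** Under these assumptions, the estimator $M\mu_t$ and the operator $K_t^M$ of [1], with regularization $\sigma^2$, are the posterior mean and covariance. We average over the prior, whereas [1] takes the worst case over an RKHS ball. In that worst case, a single objective already costs $T^{(\nu+d)/(2\nu+d)}$ [7], which hides the effect studied here.

**Performance metrics.** In the *time-varying* problem, $m_t$ is revealed before $x_t$ is chosen. It may depend on past inputs, past measurements and independent randomness. Define
$$\mathcal R_T^*=\inf_{\text{algorithms}}\ \sup_{\text{objective rules}}\ \mathbb E\sum_{t=1}^T\Delta_{m_t}(x_t).$$
In the *transfer* problem, the learner first makes at most $T$ adaptive queries. An objective $m$, which may depend on these data, is then revealed. The learner returns an input $\hat x$ and a predicted value $\hat v$. Define
$$\mathcal E_T^*=\inf\,\sup\ \mathbb E\big[\Delta_m(\hat x)+|\hat v-F_m(\hat x)|\big].$$

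**Notation.** Set $\alpha=\min\{\nu,2\}$, $\theta=\max\{\alpha-1,0\}$, $p=\lfloor\nu\rfloor$, and
$$D_q=\theta\min\{d,q-1\},\qquad \omega(D)=\frac{\nu+D}{2\nu+D}.$$
The spectrum is *fast* if $\lambda_i^{1/i}\to0$, which includes finite rank. It is *slow* if $\lambda_i^{1/i}\to1$. Constants $c,C>0$ depend only on $d,\nu,\ell,\sigma,B_M$ and may change between lines.

## 3 Near-optimal inputs across objectives

Let $h=2^{-J}$ and $\mathcal X_h=\mathcal X\cap h\mathbb Z^d$. For $a\in\mathbb R^q$, write $g_a=\sum_{i\le q}a_ig_i$. For a unit vector $a$, define
$$S(a)=\Big\{x\in\mathcal X_h:\ g_a(x)\ge\max_{\mathcal X_h}g_a-J^6h^\alpha\Big\}.$$
With $\mathcal I=[1/5,4/5]^d$ and independent uniform unit vectors $a,a'$, let
$$\kappa=\mathbb E\,|S(a)\cap S(a')\cap\mathcal I|.$$

**Theorem 1.** *For all sufficiently large $J$, the following hold with constants independent of $q$.*

*(a) If $1\le q\le J/2$, then*
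$$\mathbb E\Big|\bigcup_{|a|=1}S(a)\Big|\le J^C(J/q)^{Cq}\,h^{-D_q}.$$

*(b) If $1\le q\le J^2$, then $\kappa\le J^Ch^{D_q}$. If also $q\ge d+2$, then for every $\rho\in(0,1)$,*
$$\kappa\le J^Ch^{d\theta}\Big(h^{d(1-\theta)\frac{1-\rho}{1+\rho}}+(1-\rho^2)^{(q-d-2)/2}\Big). \tag{2}$$

The proof is in Appendix B. Part (a) limits where the learner must be accurate. Part (b) shows that a substantially smaller set of interior inputs serves few objectives.

### 3.1 Special cases

**Fixed output dimension.** For $\nu\le1$, polylogarithmically many grid points serve all objectives. For $\nu\ge2$, the exponent is $\min\{d,q-1\}$, as for a smooth manifold of maximizers. Between these cases it is linear in $\nu$.

**Growing output dimension.** If $q=o(J)$, the extra factor in (a) is $h^{-o(1)}$. If $q/J\to\infty$, then (2) gives $\kappa\le h^{d-o(1)}$. The transition at $q\asymp\log(1/h)$ corresponds to exponential eigenvalue decay.

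## 4 Algorithm and regret analysis

**Algorithm.** We modify the time-varying algorithm of [1] by using a Bayesian confidence parameter and the variance in the direction of the current objective,
$$\varsigma_t^2(x,m)=\langle m,K_t^M(x,x)m\rangle.$$

> **Algorithm 1.** Take a grid $\mathcal D\subset\mathcal X$ of size $T^{O(1)}$ with covering radius at most $T^{-3/\min\{\nu,1\}}$. Set $\beta^2=2\log(2T^4|\mathcal D|)$. For $t=1,\dots,T$:
> 1. Receive $m_t$.
> 2. Query $x_t\in\arg\max_{x\in\mathcal D}\ \langle m_t,M\mu_{t-1}(x)\rangle+\beta\,\varsigma_{t-1}(x,m_t)$.
> 3. Update the posterior with the full measurement.

### 4.1 Regret analysis

**Theorem 2.** *Let Assumptions 1–2 hold. Uniformly over objective rules, Algorithm 1 has expected regret $\tilde O(T^{\omega(d)})$. If the spectrum is fast, its expected regret is at most $T^{\omega(D_n)+o(1)}$, and is $\tilde O(T^{\omega(D_n)})$ when $n<\infty$. The same bounds hold for $T\mathcal E_T^*$.*

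The proof is in Appendix C. The next theorem is our main result.

**Theorem 3 (Optimal rates).** *Let Assumptions 1–2 hold. The following statements hold for $Z_T=T\mathcal E_T^*$. They also hold for $Z_T=\mathcal R_T^*$ whenever $\nu\le2$ or $n>\binom{d+p}{d}$, and in particular whenever $n=\infty$.*

1. *If the spectrum is fast, then $Z_T=T^{\omega(D_n)+o(1)}$. For finite $n$, $Z_T=\tilde\Theta(T^{\omega(D_n)})$.*
2. *If the spectrum is slow, or if $n=\infty$ and $\nu\ge2$, then $Z_T=T^{\omega(d)+o(1)}$.*
3. *If $\nu<2$ and the spectrum is not fast, there is $c>0$ such that $Z_T\ge T^{\omega(d\theta)+c}$ for infinitely many $T$.*

The proof is in Appendix D. For $\nu\le2$, the lower bounds already hold with i.i.d. objectives. The table lists the exponent of $Z_T$ for common kernels, with $k=\min\{d,n-1\}$.

| | Rank $n<\infty$ | Infinite rank, fast | Slow |
|---|---|---|---|
| $\nu=1/2$ | $1/2$ | $1/2$ | $\frac{1+2d}{2+2d}$ |
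| $\nu=3/2$ | $\frac{3+k}{6+k}$ | $\frac{3+d}{6+d}$ | $\frac{3+2d}{6+2d}$ |
| $\nu=5/2$ | $\frac{5+2k}{10+2k}$ | $\frac{5+2d}{10+2d}$ | $\frac{5+2d}{10+2d}$ |

**Trajectories and fields.** The Gaussian covariance on a bounded time interval has $\log(1/\lambda_i)\asymp i\log i$ [24], so its spectrum is fast. On a square, the eigenvalues are pairwise products of these. Then $\lambda_{k^2}\ge e^{-Ck\log k}$, and the spectrum is slow. For $\nu<2$, trajectories and spatial fields of the same smoothness therefore have polynomially different optimal regrets.

**Comparison to contextual BO.** The exponent in Theorem 2 never exceeds $\omega(d)$. This can fail if the learner observes only $F_{m_t}(x_t)+\sigma\xi_t$.

**Corollary 1.** *Suppose $\lambda_i\asymp i^{-2\gamma}$ with $1/2<\gamma<\nu/d$. There is a deterministic objective sequence on which every algorithm with scalar feedback has expected regret $\Omega(T^{(\gamma+1)/(2\gamma+1)})$. This exceeds the regret of Algorithm 1 by a power of $T$.*

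The proof is in Appendix E.

## 5 Conclusion and limitations

The cost of reusing structured measurements across objectives is governed by the inputs that some objective makes nearly optimal. We determined the size of this set, derived the optimal rates, and showed that exponential eigenvalue decay separates two regimes.

Two cases remain open. For $\nu<2$ and spectra that are neither fast nor slow, we prove a polynomial penalty but do not find its exponent. For $\nu>2$ and $n\le\binom{d+p}{d}$, the transfer rate is sharp but we only upper bound the cumulative regret. The results assume a correct prior, the constants and logarithmic powers depend on $d$, and we do not address the cost of maximizing the acquisition function.

## Appendix A: Gaussian tools and path regularity

Throughout the appendices, $J$ and $T$ are sufficiently large.

Let $g$ be a centered Gaussian vector with Cameron–Martin norm $\|\cdot\|$ and corresponding unit ball $\mathbb U$. We use four standard facts [20, 22, 23], valid for Borel sets $E$ and $t\ge0$.

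- **(G1) Shifts.** $\mathbb P(g\in E)\le e^{t\|v\|+\|v\|^2/2}\,\mathbb P(g\in E+v)+e^{-t^2/2}$. If $E$ is symmetric, then $\mathbb P(g\in E+v)\ge e^{-\|v\|^2/2}\,\mathbb P(g\in E)$.
- **(G2) Isoperimetry.** If $\mathbb P(g\in E)\ge e^{-L}$, then $\mathbb P\big(g\notin E+(\sqrt{2L}+t)\mathbb U\big)\le e^{-t^2/2}$.
- **(G3) Correlation.** The probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.
- **(G4) Hypercontractivity.** For an independent copy $g'$, $\mathbb P(g\in E,\ g\cos\varphi+g'\sin\varphi\in E)\le\mathbb P(g\in E)^{2/(1+|\cos\varphi|)}$.

**Layers.** From now on, $g$ is a Matérn field on $\mathbb R^d$. Split the integral (1) into $(1,\infty)$ for $j=0$ and $(4^{-j},4^{1-j}]$ for $j\ge1$. This gives $G=\sum_jG_j$ and $g=\sum_jg^j$, with independent stationary layers. Directly from (1),
$$G_j(0)\le C4^{-j\nu},\qquad G_j(0)-G_j(z)\ge c\,4^{-j\nu}\min\{1,4^j|z|^2\}. \tag{3}$$
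Each derivative of $2^{j\nu}g^j(2^{-j}\cdot)$ has variance bounded uniformly in $j$. Sobolev embedding and Gaussian concentration then give, for $k\le p+2$ and every cube $Q$ of side $2^{-j}$,
$$\mathbb E\exp\Big(c\,4^{j(\nu-k)}\sup_Q|\nabla^kg^j|^2\Big)\le2. \tag{4}$$
By Jensen's inequality, (4) also holds for any conditional expectation of $g^j$.

**Lemma 1 (Regularity).** *Let $q\le J^2$ and $\Lambda=J^5$. Let $u$ be $(g_1,\dots,g_q)$ or a conditional expectation of it. With probability at least $1-e^{-J^2}$, the following hold for all unit $a$, all $r\in[2^{-J^2},1]$, and all $x,y\in\mathcal X$ with $|y-x|\le r$.*

1. *$|u_a(y)-u_a(x)|\le\Lambda r^{\min\{\nu,1\}}$.*
2. *If $\nu>1$, then $|\nabla u_a(x)|\le\Lambda$ and $|u_a(y)-u_a(x)-\nabla u_a(x)\cdot(y-x)|\le\Lambda r^\alpha$.*
3. *$|u_a(y)-P_a(y)|\le\Lambda r^\nu$, where $P_a$ is a polynomial of degree at most $p$ that depends on $x,r$ and linearly on $a$.*
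4. *If $\nu\le2$, then $|\nabla^2\sum_{j<J}u_a^j(x)|\le\Lambda h^{\nu-2}$.*

*Proof.* By (4), a union bound and Cauchy–Schwarz, with the stated probability,
$$\sup_{\mathcal X}|\nabla^ku_a^j|\le C\sqrt q\,(J+\sqrt j)\,2^{j(k-\nu)}\quad\text{for all }j\ge0,\ k\le p+2.$$
Apply Taylor's formula to the layers with $2^{-j}\ge r$. Bound the other layers by their supremum norms, or by their gradients in item 2. Each sum is geometric or has $O(J^2)$ terms, so the constants are $O(J^4)$. In item 3, $P_a$ is the Taylor polynomial at $x$ of the layers with $2^{-j}\ge r$. ∎

The same polynomial $P$, built for a cube of side $r\le1$, satisfies on that cube
$$\mathbb E\,(g(y)-P(y))^2\le Cr^{2\nu}. \tag{5}$$

**Rounding.** On the event of Lemma 1, if $g_a(x')\ge\max_{\mathcal X}g_a-h^\alpha$, then every grid cube containing $x'$ has a vertex in $S(a)$. For $\nu\le1$, any vertex works by item 1. For $\nu>1$, take a vertex $x$ with $\nabla g_a(x')\cdot(x-x')\ge0$ and use item 2.

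## Appendix B: Proof for Theorem 1

Set $H=J^Ah$, where the constant $A$ satisfies $A\alpha\ge7$, and also $A\theta\ge9$ if $\nu>1$. Fix $x\in\mathcal X_h$ and restrict fields to the grid. Define
$$\mathcal C(\delta)=\big\{u:\ u(y)-u(x)\le\delta\max\{H,|y-x|\}^\alpha\ \text{ for all }y\in\mathcal X_h\big\},$$
and let $\mathcal B=\mathcal C(1)\cap(-\mathcal C(1))$. Then $x\in S(a)$ implies $g_a\in\mathcal C(1/J)$. For $\nu>1$, every $L$-Lipschitz function belongs to $LH^{-\theta}\mathcal B$.

Let $\pi_x$ be the probability that the almost surely unique grid maximizer of $g$ is within distance $H$ of $x$.

**Lemma 2.** *We have $\sum_x\pi_x\le J^C$, and $\pi_x\le J^Ch^d$ for $x\in\mathcal I$. For $0<\delta\le2$,*
$$\mathbb P(g\in\mathcal C(\delta))\le e^{C\delta J}\pi_x+h^{2d}.$$

*Proof.* The first claim holds because a ball of radius $H$ contains at most $J^C$ grid points.

A grid maximizer $z$ within distance $H$ of $\mathcal I$ also maximizes $g$ over the lattice points of $z+[-1/8,1/8]^d$. By stationarity, this local property has the same probability for every $z\in h\mathbb Z^d$. At most one lattice point of $[0,1/8]^d$ has it, so that probability is at most $(8h)^d$. This gives the second claim.

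Let $\psi=\sum_{j\le J}2^{j\nu}G_j(\cdot-x)$. Since the layers are independent,
$$\|\psi\|^2\le\sum_{j\le J}4^{j\nu}G_j(0)\le CJ.$$
Every term of $\psi$ is maximal at $x$. Apply (3) with $2^{-j}\asymp|y-x|$ if $\nu\le2$, and with $j=0$ otherwise. This gives $\psi(x)-\psi(y)\ge c|y-x|^\alpha$ on the grid. Adding $C\delta\psi$ to any element of $\mathcal C(\delta)$ therefore puts its maximizer within distance $H$ of $x$. Now use (G1) with $t=2\sqrt{dJ}$. ∎

**Lemma 3.** *If $\nu<2$ and $R$ is at least a suitable constant $R_0$, then $\mathbb P(g\in CR\,\mathcal B)\ge c\,h^{d\theta}e^{-CJ/R}$.*

*Proof.* For $0\le k\le J$, let $V_k=\sum_{j\le k}\nabla g^j(x)$, $W_k=2^{k(\nu-1)}V_k$, and
$$U_k=2^{k\nu}\max_{y\in\mathcal X_h,\ |y-x|\le\sqrt d\,2^{-k}}|g(y)-g(x)-V_k\cdot(y-x)|.$$
If $U_k\le R$ and $|W_k|\le2R$ for all $k$, then $g\in CR\,\mathcal B$, as seen by choosing $2^{-k}\asymp|y-x|$. By (4),
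$$\mathbb EU_k\le C\sum_{j\le k}2^{(j-k)(2-\nu)}+C\sum_{j>k}2^{(k-j)\nu}\sqrt{1+j-k}\le C.$$
Thus each event $\{U_k\le R\}$ has probability at least $1-C/R$. For $W_k$ there are three cases.

- If $\nu<1$, then $\mathbb E|W_k|\le C$, and the same estimate applies.
- If $\nu>1$, then $\mathbb E|W_k-2^{k\theta}\nabla g(x)|\le C$. Require each of these differences to be at most $R$. Also require $|\nabla g(x)|\le h^\theta$, which has probability at least $ch^{d\theta}$.
- If $\nu=1$, then $(W_k)$ has the law of a $d$-dimensional Brownian motion sampled at times at most $CJ$. It stays in the ball of radius $R$ with probability at least $ce^{-CJ/R^2}$.

All these events are symmetric and convex, so (G3) finishes the proof. ∎

**Proof of part (a).** Suppose first that $\nu<2$. Put $b=J/q\ge2$ and
$$\mathcal V=\{v\in\mathbb R^q:\ |v|\le1/2,\ g_v\in b^{-1}\mathcal B\}.$$
Normalize volume so that the unit ball of $\mathbb R^q$ has volume one. We claim that, with probability at least $1-2h^{2d}$,
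$$\operatorname{vol}\mathcal V\ge h^{d\theta}b^{-Cq}. \tag{6}$$

Lemma 3 with $R=R_0b$ gives a set $\mathcal K=Cb\,\mathcal B$ of probability at least $h^{d\theta}e^{-Cq}\ge e^{-CJ}$. By (G2), the convex set $\mathcal T=\mathcal K+C\sqrt J\,\mathbb U$ has probability at least $1-h^{2d}$.

Following [21], take a maximal family of disjoint translates of $\mathcal K$ with centers in $\sqrt q\,\mathbb U$. By (G1), it has $N\le h^{-d\theta}e^{Cq}$ members. The corresponding translates of $2\mathcal K$ cover $\sqrt q\,\mathbb U$. Dilating by $C\sqrt b$ shows that $N$ translates of $C_1b^{3/2}\mathcal B$ cover $\mathcal T$, for some constant $C_1\ge1$.

For fixed $|v|\le1$, the field $g_v$ has the law of $|v|g$, so $\mathbb P(g_v\notin\mathcal T)\le h^{2d}$. By Markov's inequality, with probability at least $1-2h^{2d}$, half of the unit ball satisfies $g_v\in\mathcal T$. A set of vectors of volume at least $1/(2N)$ is then mapped into a single translate. Subtract one member from this set and divide by $4C_1b^{5/2}$. The resulting set lies in $\mathcal V$, which proves (6).

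Now suppose that (6) holds and $x\in S(a)$ for some unit $a$. For $v\in\mathcal V$, we have $1/2\le|a+v|\le3/2$ and $g_{a+v}\in\mathcal C(2/b)$. Hence the fraction of unit vectors $a'$ with $g_{a'}\in\mathcal C(4/b)$ is at least $(2/3)^qh^{d\theta}b^{-Cq}$. The expectation of this fraction is $\mathbb P(g\in\mathcal C(4/b))$, which Lemma 2 bounds by $e^{Cq}\pi_x+h^{2d}$. Markov's inequality gives
$$\mathbb P\Big(x\in\bigcup_aS(a)\Big)\le h^{-d\theta}b^{Cq}(\pi_x+h^{2d})+2h^{2d}.$$
Summing over $x$ proves (a) for $\nu\le1$, and for $1<\nu<2$ with $q>d$.

If $\nu\ge2$ and $q>d$, then $D_q=d$ and the claim is trivial. It remains to treat $\nu>1$ and $q\le d$. On the event of Lemma 1, if $x\in S(a)$, every unit $a'$ within distance $h^\theta/(J\Lambda)$ of $a$ satisfies $g_{a'}\in\mathcal C(2/J)$. This cap has measure at least $J^{-C}h^{\theta(q-1)}$. The same Markov argument applies. ∎

**Proof of part (b).** Fix unit vectors $a,a'$ at angle $\varphi$, and put $\varrho=|\cos\varphi|$. We show that for $x\in\mathcal I$,
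$$\mathbb P\big(x\in S(a)\cap S(a')\big)\le J^Ch^d\min\Big\{1,\frac{h^\theta}{\sin\varphi}\Big\}^d\,h^{d(1-\theta)\frac{1-\varrho}{1+\varrho}}. \tag{7}$$
For $\nu\le1$, this follows from Lemma 2 and (G4).

Let $\nu>1$, and work on the event of Lemma 1, whose failure probability is absorbed in (7). Comparing $x$ with its grid neighbors shows that $x\in S(a)$ implies $|\nabla g_a(x)|\le\eta:=J^7h^\theta$.

Write $g=\tilde g+\mathbb E[g\mid\nabla g(x)]$. The two terms are independent. The second is $C|\nabla g(x)|$-Lipschitz because $G$ has bounded second derivatives. When $|\nabla g(x)|\le\eta$, it therefore lies in $J^{-1}\mathcal B$. Consequently, $x\in S(a)$ also implies $\tilde g_a\in\mathcal C(2/J)$. Moreover,
$$c\,\eta^d\,\mathbb P(\tilde g\in\mathcal C(2/J))\le\mathbb P(g\in\mathcal C(3/J))\le J^Ch^d.$$
By (G4), both $\tilde g_a$ and $\tilde g_{a'}$ lie in $\mathcal C(2/J)$ with probability at most $J^Ch^{2d(1-\theta)/(1+\varrho)}$. Independently, both gradients have norm at most $\eta$ with probability at most $C\eta^d\min\{1,\eta/\sin\varphi\}^d$. Multiplying proves (7).

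Sum (7) over $x$. The case $q=1$ is immediate. For $q\ge2$, the angle has density at most $\sqrt q\sin^{q-2}\varphi$ on $[0,\pi]$. Dropping the last factor of (7) and integrating gives $\kappa\le J^Ch^{D_q}$. For $q\ge d+2$, bound the minimum by $h^\theta/\sin\varphi$ and split the integral at $\varrho=\rho$. This gives (2). ∎

## Appendix C: Proof for Theorem 2

Let $\mathcal F_t$ be generated by the first $t$ measurements and all auxiliary randomness. Since $m_t$ and $x_t$ are $\mathcal F_{t-1}$-measurable, the $g_i$ are conditionally independent given $\mathcal F_t$, with the usual Gaussian posteriors.

**Good event.** Put $w_t=\varsigma_{t-1}(x_t,m_t)$ and $s_t=\|B_M^{1/2}m_t\|$, so that $w_t\le s_t\le1$. Let $q\ge1$ be minimal with $\sum_{i>q}\lambda_i\le T^{-5}$. Let $\Omega$ be the event on which:

- $|F_{m_t}(x)-\langle m_t,M\mu_{t-1}(x)\rangle|\le\beta\varsigma_{t-1}(x,m_t)$ for all $t\le T$ and $x\in\mathcal D$;
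- rounding any $x$ to $\mathcal D$ changes $Mf(x)$ by at most $1/T$ in norm;
- $\sup_x\sum_{i>q}\lambda_ig_i(x)^2\le T^{-2}$.

Then $\mathbb P(\Omega^c)\le CT^{-3}$. The first condition follows from conditional Gaussian tails. The other two follow from Markov's inequality, using $\mathbb E\|g\|_\infty^2<\infty$ and the following consequence of (4):
$$\mathbb E\sup_{|x-y|\le r}|g(x)-g(y)|^2\le Cr^{2\min\{\nu,1\}}\log^3(2/r).$$
By Cauchy–Schwarz, $\Omega^c$ contributes $O(1)$ to the expected regret. On $\Omega$, optimism gives
$$\Delta_{m_t}(x_t)\le2\beta w_t+1/T. \tag{8}$$

For dyadic numbers $T^{-1/2}\le\tau\le s\le1$, say that round $t$ has *type* $(\tau,s)$ if $w_t\in(\tau/2,\tau]$ and $s_t\in(s/2,s]$.

**Lemma 4.** *There is $c_0>0$ such that a cube of side $r$ with $sr^\nu\le c_0\tau$ contains the inputs of at most $C\tau^{-2}\log T$ rounds of type $(\tau,s)$.*

*Proof.* Let $z_1,\dots,z_N$ be these inputs in order, treated as fixed points. A Gaussian posterior variance is at most the mean squared error of any linear predictor. Using the same weights $c_l$ in every coordinate, the squared width in the $k$-th of these rounds is at most
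$$\min_{c_1,\dots,c_{k-1}}\ s^2\,\mathbb E\Big(g(z_k)-\sum_{l<k}c_lg(z_l)\Big)^2+\sigma^2\sum_{l<k}c_l^2.$$
This is the posterior variance for the scalar kernel $s^2G$. With $\mathbf G=(G(z_k-z_l))_{k,l}$, the determinant identity of [2] gives
$$N\log\big(1+\tau^2/(4\sigma^2)\big)\le\log\det(I+s^2\sigma^{-2}\mathbf G).$$
By (5), $\mathbf G\preceq\mathbf A+\mathbf E$ for positive semidefinite matrices with $\operatorname{rank}\mathbf A\le\binom{d+p}{d}$, $\operatorname{tr}\mathbf A\le CN$ and $\operatorname{tr}\mathbf E\le CNr^{2\nu}$. Hence $cN\tau^2\le C\log T+CNs^2r^{2\nu}$. Choose $c_0$ small enough to absorb the last term. ∎

**Counting rounds.** Partitioning $\mathcal X$ into $C\tau^{-d/\nu}$ such cubes shows that each type has at most $C\tau^{-2-d/\nu}\log T$ rounds. This holds for every spectrum.

Now let the spectrum be fast, so that $q=o(\log T)$. Let $N_J$ count the grid cubes of side $2^{-J}$ that contain a $2^{-J\nu}$-optimal point of some $g_a$ with unit $a\in\mathbb R^q$. For all $0\le J\le C\log T$,
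$$\mathbb EN_J\le L_T\,2^{JD_n},\qquad L_T=(\log T)^C\Big(\frac{C\log T}{q}\Big)^{Cq}=T^{o(1)}. \tag{9}$$
For large $J\ge2q$, this follows from rounding and Theorem 1(a); failure of Lemma 1 contributes at most $2^{dJ}e^{-J^2}$. For the remaining $J$, use $N_J\le2^{dJ}\le C4^{dq}$. If $n<\infty$, then $L_T$ is polylogarithmic.

Consider a round of type $(\tau,s)$ on $\Omega$. The objective is uniformly within $1/T$ of $s'g_a$, for a unit $a\in\mathbb R^q$ and some $s'\ge s/4$. By (8), $x_t$ is $20\beta\tau/s$-optimal for $g_a$.

Choose $J\ge0$ maximal with $2^{-J\nu}\ge\min\{1,20\beta\tau/s\}$. Then $x_t$ lies in one of the $N_J$ cubes, and $2^J\le\tau^{-1/\nu}$. Each cube splits into at most $C\beta^{d/\nu}$ cubes to which Lemma 4 applies. The expected number of rounds of this type on $\Omega$ is therefore at most $L_T(\log T)^C\tau^{-2-D_n/\nu}$.

Take $D=D_n$ for a fast spectrum, or $D=d$ and $L_T=1$ in general. Summing over types with $\tau\ge\epsilon=T^{-\nu/(2\nu+D)}$ gives
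$$\mathbb E\sum_tw_t\le C+T\epsilon+L_T(\log T)^C\epsilon^{-1-D/\nu}\le L_T(\log T)^CT^{\omega(D)}. \tag{10}$$
Together with (8), this proves the regret bounds.

**Transfer.** By truncating coordinates and taking a net, choose a finite set $\mathcal N$ of objectives and a map $m\mapsto m'\in\mathcal N$ such that $\mathbb E\sup_m\|F_m-F_{m'}\|_\infty\le1/T$.

Run Algorithm 1, choosing $m_t\in\mathcal N$ to maximize the resulting width $w_t$. Stop just before an independent uniform round $t^*\le T$. Given $m$, return the point that the algorithm would query for $m'$, together with its posterior mean. Its width is at most $w_{t^*}$. The conditional confidence bounds apply to $m'$, so the expected error is at most $3\beta\,\mathbb Ew_{t^*}+C/T$. Now apply (10). ∎

## Appendix D: Proof for Theorem 3

**Proposition 1.** *Let $q\le\min\{n,J^2\}$ and $\bar\kappa\ge\max\{\kappa,h^d\}$. If $T\le J^{-d-19}h^{-2\nu}/\bar\kappa$, then*
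$$\mathcal E_T^*\ge J^{-C}\sqrt{\lambda_q}\,h^\nu.$$
*The same bound holds for $\mathcal R_T^*/T$ if $\nu\le2$ or $q>\binom{d+p}{d}$.*

*Proof.* For a unit vector $a$, the objective $m=\sqrt{\lambda_q}\sum_{i\le q}\lambda_i^{-1/2}a_i\phi_i$ has norm at most one, and $F_m=\sqrt{\lambda_q}\,g_a$. It therefore suffices to bound losses for $g_a$. Fix a time at which $t\le T$ queries have been made. Let $r$ be the power of two with $J^{-6}h/2<r\le J^{-6}h$.

**Step 1: good decisions are often in poorly sampled regions.** Call $x$ *light* if at most $J^{-16}h^{-2\nu}$ past inputs lie within distance $Jh$ of it. Call it *central* if $x\in[1/4,3/4]^d$. Let $\mathcal H$ be the set of grid points within distance $\sqrt d\,h$ of a point that is not light. Double counting gives $|\mathcal H|\le(5J)^dJ^{16}Th^{2\nu}$.

Draw $a$ uniformly, independently of the fields and the past. Put $p_x=\mathbb P(x\in S(a)\mid g_1,\dots,g_q)$. Since $\mathbb E\sum_{x\in\mathcal I}p_x^2=\kappa$, Cauchy–Schwarz gives
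$$\mathbb P\big(S(a)\cap\mathcal I\cap\mathcal H\ne\emptyset\big)\le\mathbb E\sum_{x\in\mathcal I\cap\mathcal H}p_x\le\sqrt{\kappa\,\mathbb E|\mathcal H|}\le1/J.$$

The Matérn prior has full support in $C(\mathcal X)$. So with some constant probability $p_0>0$, every noncentral point has gap at least one for $g_a$. On this event, an $h^\nu$-optimal point is central. By rounding, it is also light, except with probability $2/J$. Hence every decision $\hat x$ based on the data and $a$ satisfies
$$\mathbb P\big(\max g_a-g_a(\hat x)>h^\nu\big)+\mathbb P(\hat x\text{ is central and light})\ge p_0/2. \tag{11}$$

**Step 2: posterior uncertainty and transfer.** For a finite linear combination $L$ of evaluations and any $\psi$ in the RKHS of $G$, the posterior variance formula and Cauchy–Schwarz give
$$\operatorname{Var}(Lg_i\mid\mathcal F_t)\ge\frac{(L\psi)^2}{\|\psi\|^2+\sigma^{-2}\sum_{l\le t}\psi(x_l)^2}.$$
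Here we used $\lambda_i\le1$. By conditional independence, the same bound holds for $g_b$ with any unit $b$.

Let $\chi$ be a smooth radial bump supported in $\{|z|\le1/2\}$, with negative radial derivative on $(0,1/2)$. For a unit vector $e$, set $\psi=h^\nu\chi((\cdot-x)/h+e/4)$. The RKHS is the Sobolev space of order $\nu+d/2$, so $\|\psi\|\le C$. If $x$ is light, the denominator above is at most $C$. Taking $e$ in the direction of $y-x$, we obtain, for $|y-x|\ge r$,
$$\operatorname{sd}(g_b(x)\mid\mathcal F_t)\ge ch^\nu,\qquad\operatorname{sd}(g_b(y)-g_b(x)\mid\mathcal F_t)\ge crh^{\nu-1}. \tag{12}$$
Any prediction at a light point thus has conditional expected error at least $ch^\nu$. With (11), this proves the transfer bound.

**Step 3: regret for $\nu\le2$.** Use an independent uniform $a$ in each round, and let $\hat x=x_{t+1}$. Write $g_i=g_i^<+g_i^>$, where $g_i^<$ consists of the layers $j<J$. By (1), the covariance of $g_i^>$ satisfies
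$$0\le G_>(z)\le Ch^{2\nu}e^{-c|z|^2/h^2}.$$
Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all the $g_i^<$. Given $\mathcal G_t$, the $g_i^>$ have independent Gaussian posteriors. At a point $y$ within distance $h$ of a light point, conditioning reduces the variance of $g_a^>(y)$ by at most
$$\sigma^{-2}\sum_{l\le t}G_>(y-x_l)^2\le Ch^{4\nu}\big(J^{-16}h^{-2\nu}+Te^{-cJ^2}\big)\le CJ^{-16}h^{2\nu}. \tag{13}$$

For fixed $y$ and $a$, the posterior mean of $g_a^>(y)$ is a martingale with conditionally Gaussian increments. Its predictable variation equals the variance reduction. By the exponential martingale inequality, the probability that this reduction is at most $CJ^{-16}h^{2\nu}$ while the mean exceeds $J^{-7}h^\nu$ in absolute value is at most $2e^{-cJ^2}$. Take a union bound over the grid of mesh $h^{\lceil3/\min\{\nu,1\}\rceil}$. The total exceptional probability is $o(1)$.

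Suppose $\hat x$ is central and light, and round it to a point $\bar x$ of this finer grid. By item 4 of Lemma 1, one of $y=\bar x\pm re_1$, chosen using $g_a^<$, satisfies
$$g_a^<(y)-g_a^<(\bar x)\ge-\Lambda h^{\nu-2}r^2\ge-J^{-7}h^\nu.$$
By (3) for layer $J$ and (13), the posterior standard deviation of $g_a^>(y)-g_a^>(\bar x)$ is at least $cJ^{-6}h^\nu$. Outside a $\mathcal G_t$-measurable event of probability $o(1)$, the posterior mean of $g_a(y)-g_a(\bar x)$ is at least $-3J^{-7}h^\nu$. This difference therefore exceeds $cJ^{-6}h^\nu/2$ with conditional probability at least $1/4$.

By item 1 of Lemma 1, $|g_a(\hat x)-g_a(\bar x)|\le J^{-7}h^\nu$ with probability $1-o(1)$. Combining with (11), the expected gap is at least $cJ^{-6}h^\nu$ in every round.

**Step 4: regret for $\nu>2$.** Let $u=\mathbb E[(g_1,\dots,g_q)\mid\mathcal F_t]$ and
$$\Psi(b)=\mathbb E[\max g_b\mid\mathcal F_t]-\max u_b\ge0.$$
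Every decision has conditional expected gap at least $\Psi(b)$ for $g_b$. Let the objective rule choose a unit $b$ maximizing this continuous function, which is determined by the observed history.

For the analysis, draw a uniform $a$ and let $x$ maximize $u_a$. By (11), either $\mathbb E\Psi(a)\ge p_0h^\nu/4$, which suffices, or $x$ is light with probability at least $p_0/4$. Suppose that $x$ is light and that the conclusions of Lemma 1 hold for $u$.

Since $q>\binom{d+p}{d}$, there is a unit $a'\perp a$ whose polynomial $P_{a'}$ at $(x,r)$ is constant. Thus $u_{a'}$ varies by at most $2\Lambda r^\nu$ within distance $r$ of $x$. Choose its sign so that $u_{a'}(y_0)\ge u_{a'}(x)$ for some $y_0\in\mathcal X$ with $|y_0-x|\ge r$.

Along $b=a\cos\varphi+a'\sin\varphi$, $0\le\varphi\le\pi/2$, the continuous quantity $\max_{|y-x|\ge r}u_b(y)-u_b(x)$ starts nonpositive and ends nonnegative. At a zero, there is $y$ with $|y-x|\ge r$ and
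$$u_b(y)=u_b(x)\ge\max u_b-2\Lambda r^\nu.$$
By (12) and $\nu>2$,
$$\Psi(b)\ge\mathbb E\big[(g_b(y)-g_b(x))_+\mid\mathcal F_t\big]-2\Lambda r^\nu\ge crh^{\nu-1}-2\Lambda r^\nu\ge c'J^{-6}h^\nu.$$
Summing over rounds finishes the proof. ∎

**Proof of Theorem 3.** The upper bounds are Theorem 2. For the lower bounds, we combine Proposition 1 with Theorem 1(b).

*Statement 1.* Take $q=n$ if $n<\infty$, and $q=\binom{d+p}{d}+d+1$ otherwise. Then $\lambda_q$ is a positive constant, and we may use $\bar\kappa=J^Ch^{D_n}$. The smallest admissible $J$ gives $Z_T\ge T^{\omega(D_n)}(\log T)^{-C}$. This bound uses no decay assumption, so it also proves statement 2 when $n=\infty$ and $\nu\ge2$.

*Statement 2.* Fix $\rho\in(0,1)$. Take $q=KJ$, with the integer $K$ large enough that the last term in (2) is at most $h^d$. We may then use $\bar\kappa=J^Ch^{D'}$, where
$$D'=d\theta+d(1-\theta)\frac{1-\rho}{1+\rho}.$$
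A slow spectrum has $\lambda_q=h^{o(1)}$, so $Z_T\ge T^{\omega(D')-o(1)}$. Let $\rho\to0$.

*Statement 3.* There is $K>0$ with $\lambda_q\ge e^{-2Kq}$ for infinitely many $q$. Put $\zeta=\nu/(2\nu+d\theta)$ and $K'=(K+1)/\zeta$. Choose $\rho$ with $(1-\rho^2)^{1/4}\le e^{-K'}$.

Since $\theta<1$, we can set $J=K''q$ with a constant integer $K''$ so large that both terms in the parentheses of (2) are at most $e^{-K'q}$ for large $q$. Proposition 1 then applies with
$$T=\big\lfloor J^{-C}h^{-2\nu-d\theta}e^{K'q}\big\rfloor.$$
As $\omega(d\theta)=1-\zeta$, it gives
$$Z_T\,T^{-\omega(d\theta)}\ge J^{-C}e^{-Kq}h^\nu T^\zeta\ge J^{-C'}e^q.$$
Since $\log T=O(q)$, the right side is at least $T^c$ along this sequence. ∎

## Appendix E: Proof for Corollary 1

Let $k=\lceil KT^{1/(2\gamma+1)}\rceil$, and let the objectives cycle through $\phi_{k+1},\dots,\phi_{2k}$. Fix one such index $i$, and consider the modified experiment in which rounds with objective $\phi_i$ return pure noise. The Kullback–Leibler divergence between the two joint laws of fields and history is at most
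$$\lceil T/k\rceil\,\lambda_i\,\mathbb E\|g\|_\infty^2/(2\sigma^2)\le CK^{-2\gamma-1}.$$

In the modified experiment, $x_t$ is independent of $g_i$. Comparing it with a point at distance at least $1/2$ shows that $\max g_i-g_i(x_t)\ge1$ with probability at least a constant $c_1>0$. For a large constant $K$, Pinsker's inequality makes this probability at least $c_1/2$ in the original experiment.

The expected regret is therefore at least $cT\sqrt{\lambda_{2k}}\asymp T^{(\gamma+1)/(2\gamma+1)}$. This exponent exceeds $\omega(d)$ exactly when $\gamma<\nu/d$, and Theorem 2 completes the comparison. ∎
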